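# SHARP ACCURACY AND SMOOTHNESS CONDITIONS FOR THE GLOBAL CONVERGENCE OF A MATRIX-FREE TRUST-REGION SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the problem and how accurate the linear solves must be for the trust-region sequential quadratic programming (SQP) framework of Heinkenschloss and Ridzal to converge. We assume bounded functions, first derivatives, Hessian approximations, and multipliers, and a uniformly surjective constraint Jacobian. A concave function $\psi$ bounds the modulus of continuity of the first derivatives. Its value at the trust-region radius bounds the relative error of the null-space projections. We prove that the limit inferior of the stationarity residual is at most a constant times $\inf_{r>0}\{\psi(0)/r+\psi(r)\}$, and that this order is attained for every $\psi$. The whole sequence of residuals is guaranteed to tend to zero if and only if $\psi(r)=O(\sqrt r)$ as $r\to0$. With a damped multiplier update, the first bound holds for the limit superior for every $\psi$. Finally, a variant with a modified penalty update and relatively accurate multipliers drives the residual to zero with fixed solver tolerances, provided that these lie below a problem-dependent threshold and the derivatives are Hölder continuous with exponent $1/2$.

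**Key words.** sequential quadratic programming, trust region, inexact linear solves, modulus of continuity, global convergence

**AMS subject classifications.** 90C55, 65K05, 90C48

## 1. Introduction.

Matrix-free SQP methods solve their linear systems iteratively, and their cost depends on how early these solves may be stopped. Heinkenschloss and Ridzal [8] developed such a method for equality constrained problems in Hilbert space. Their main result, [8, Theorem 3.5], states that a subsequence of the stationarity residuals tends to zero. It assumes Lipschitz continuous second derivatives and a projection error of order $\Delta_k^2$ in the tangential step, where $\Delta_k$ is the trust-region radius. Two further conditions on the step are enforced by nested refinement loops.

In this paper we weaken these hypotheses, strengthen the conclusion, and show by examples where the limits lie. We retain the boundedness and uniform surjectivity assumptions of [8], except those on second derivatives. We also require that a rejected step reduce the radius; see Remark 2.2. Our results are the following.

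- The conclusion of [8] holds with uniformly continuous first derivatives and relative projection errors that tend to zero with $\Delta_k$ at any rate. The refinement loops are not needed.
- The whole sequence of residuals tends to zero if the modulus of continuity and the relative errors are of square-root order. For every larger order this can fail, through either source of error alone. A damped multiplier update restores the result for every modulus that vanishes at zero.
- With Lipschitz derivatives and a fixed relative tolerance $\xi$, the limit inferior of the residuals is $O(\sqrt\xi)$, and this order is attained.
- With a modified penalty update and relatively accurate multipliers, a sufficiently small fixed tolerance gives convergence of the residuals to zero, for derivatives that are Hölder continuous with exponent $1/2$.

The method of [8] descends from Dennis, El-Alem, and Maciel [5] and Heinkenschloss and Vicente [9]; see also Ziems and Ulbrich [13]. These papers prove stationarity along a subsequence. An obstacle to more is that the penalty parameter of their augmented Lagrangian merit function may diverge. For nonsmooth merit functions and Lipschitz derivatives, results on the whole sequence are given by Byrd, Gilbert, and Nocedal [2] and, for an inexact line-search method, by Byrd, Curtis, and Nocedal [1].

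Recent work of Smee and Roosta [11], O'Neill and Tang [10], and Dimou and O'Neill [7] gives iteration bounds for other inexact methods, again with Lipschitz derivatives. We do not study iteration counts. Carter [3] allows fixed relative gradient errors in unconstrained trust-region methods, and Sun and Nocedal [12] analyze a composite-step method with noisy evaluations. To our knowledge, the matching upper and lower bounds and the square-root threshold proved here are new.

Section 2 states the algorithm and section 3 the main theorem. Section 4 treats solver tolerances, and section 5 contains the examples. The convergence proofs are in Appendices A and B.

## 2. The composite-step trust-region SQP algorithm with relaxed accuracy requirements.

Let $\mathcal X,\mathcal C$ be real Hilbert spaces, and let $f:\mathcal X\to\mathbb R$ and $c:\mathcal X\to\mathcal C$ be continuously Fréchet differentiable. The problem is

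$$\min f(x)\quad\text{s.t.}\quad c(x)=0. \tag{2.1}$$

We write $\mathcal L(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$ and $\phi(x,\lambda;\rho)=\mathcal L(x,\lambda)+\rho\|c(x)\|^2$. The orthogonal projection onto $\mathrm{Null}(c_x(x))$ is $W(x)$. At the iterate $x_k$ we set

$$J_k=c_x(x_k),\qquad W_k=W(x_k),\qquad \gamma_k=\|c(x_k)\|,\qquad m_k=\min\{\gamma_k,\Delta_k\}.$$

A *gauge* is a continuous, concave, nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $1\le\psi(1)\le2$. We allow $\psi(0)>0$, which models a fixed tolerance. Concavity gives

$$\psi(r)\ge\min\{r,1\},\qquad \psi(ar)\le a\psi(r)\quad\text{for }a\ge1. \tag{2.2}$$

### 2.1. Conditions on the substeps.

Fix $\zeta\in(0,1)$ and positive constants $\kappa_1,\kappa_2,\kappa_3,\xi_1,\xi_2$. The quasi-normal step $n_k$, with $\ell_k=c(x_k)+J_kn_k$, satisfies

$$\|n_k\|\le\min\{\zeta\Delta_k,\kappa_1\gamma_k\},\qquad v_k:=\gamma_k^2-\|\ell_k\|^2\ge\kappa_2\gamma_km_k. \tag{2.3}$$

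Let $H_k$ be self-adjoint, let $g_k=\nabla_x\mathcal L(x_k,\lambda_k)+H_kn_k$, and let $\tilde g_k$ approximate $W_kg_k$. In [8] the vector $\tilde g_k$ is written $\widetilde W_kg_k$. The approximate solution $\tilde t_k$ of the tangential subproblem satisfies

$$\|n_k+\tilde t_k\|\le\Delta_k,\qquad \tau_k:=-\langle\tilde g_k,\tilde t_k\rangle-\tfrac12\langle H_k\tilde t_k,\tilde t_k\rangle\ge\kappa_3\|\tilde g_k\|\min\{\|\tilde g_k\|,\Delta_k\}. \tag{2.4}$$

The tangential step $t_k$ approximates $W_k\tilde t_k$. Our accuracy requirements are

$$\delta_k^g:=\|\tilde g_k-W_kg_k\|\le\xi_1\min\{\|\tilde g_k\|,\psi(\Delta_k)\},\qquad \delta_k^t:=\|t_k-W_k\tilde t_k\|\le\xi_2\Delta_k\psi(\Delta_k). \tag{2.5}$$

### 2.2. The algorithm.

For the trial step $s_k=n_k+t_k$ and a trial multiplier $\lambda_k^+$ define

$$\begin{aligned} b_k&=\langle\nabla_x\mathcal L(x_k,\lambda_k),n_k\rangle+\tfrac12\langle H_kn_k,n_k\rangle+\langle\lambda_k^+-\lambda_k,\ell_k\rangle,\\ pred_k&=\tau_k-b_k+\rho_kv_k,\\ ared_k&=\phi(x_k,\lambda_k;\rho_k)-\phi(x_k+s_k,\lambda_k^+;\rho_k).\end{aligned} \tag{2.6}$$

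**ALGORITHM 2.1. Inexact trust-region SQP.**

Choose $x_0$, $\lambda_0$, radii $\Delta_0,\Delta_{\min}\in(0,\Delta_{\max}]$, and constants $0<\alpha_0\le\alpha_1<1$, $\eta_1\in(0,1)$, $\rho_{-1}\ge1$, $\bar\rho>0$. For $k=0,1,\dots$:

1. Compute $n_k,\tilde g_k,\tilde t_k,t_k$ satisfying (2.3)–(2.5), and a trial multiplier $\lambda_k^+$. Stop if $\|\tilde g_k\|+\gamma_k=0$.
2. Set
$$\rho_k=\begin{cases}\rho_{k-1}&\text{if }\rho_{k-1}v_k\ge2(b_k-\tau_k),\\ 2(b_k-\tau_k)/v_k+\bar\rho&\text{otherwise.}\end{cases} \tag{2.7}$$
3. If $ared_k\ge\eta_1pred_k$, accept the step: set $x_{k+1}=x_k+s_k$, $\lambda_{k+1}=\lambda_k^+$, and choose $\Delta_{k+1}\in[\max\{\Delta_{\min},\Delta_k\},\Delta_{\max}]$.
4. Otherwise reject it: set $x_{k+1}=x_k$, $\lambda_{k+1}=\lambda_k$, and choose
$$\alpha_0\min\{\Delta_k,\|n_k\|+\|\tilde t_k\|\}\le\Delta_{k+1}\le\alpha_1\Delta_k. \tag{2.8}$$

If $v_k=0$, then $\gamma_k=0$ and $b_k=0$, so (2.7) is well defined. If the algorithm stops, $x_k$ is stationary. We therefore consider infinite runs.

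*Remark 2.2.* i. Formulas (2.6) and (2.7) are those of [8, Algorithm 3.3], rearranged. The step conditions of [8] imply (2.3)–(2.5) with $\psi(r)=r$. We do not impose [8, (3.10)] or [8, (3.13)], the two conditions that require the loops in [8, Algorithm 4.18].

ii. After a rejection, [8] sets $\Delta_{k+1}=\alpha_1\|s_k\|$. We read this as $\alpha_1\min\{\|s_k\|,\Delta_k\}$. This choice satisfies (2.8), because [8, (3.13), (3.14)] bound $\|\tilde t_k\|$ and $\|t_k\|$, and hence $\|n_k\|$, by multiples of $\|s_k\|$. Without [8, (3.13)] one can take $\Delta_{k+1}=\alpha_1\Delta_k$.

iii. Some such cap is necessary, since an inexact step may leave the trust region. Take $f(u,y)=u^2/2$, $c(u,y)=y$, $x_k=(1,0)$, $H_k=0$, $\Delta_k=4$, $\tilde t_k=(-4,0)$, and $t_k=\tilde t_k/\alpha_1$. The uncapped rule can repeat this rejected step forever.

## 3. Global convergence.

We make the following assumptions.

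- (A1) A convex open set $\Omega$ contains all $x_k$ and $x_k+s_k$, and $f,c,\nabla f,c_x$ are bounded on $\Omega$.
- (A2) $\|\nabla f(x)-\nabla f(x')\|+\|c_x(x)-c_x(x')\|\le L\psi(\|x-x'\|)$ for $x,x'\in\Omega$.
- (A3) On $\Omega$, the operator $c_x(x)$ is surjective and $(c_x(x)c_x(x)^*)^{-1}$ is uniformly bounded.
- (A4) The sequences $\{H_k\}$, $\{\lambda_k\}$, and $\{\lambda_k^+\}$ are bounded.

Bounded Lipschitz derivatives satisfy (A2) for all gauges with one constant $L$. Bounded uniformly continuous derivatives satisfy it for some gauge with $\psi(0)=0$, obtained from a concave majorant of their modulus of continuity.

The exact and computed residuals are

$$\omega(x)=\|W(x)\nabla f(x)\|+\|c(x)\|,\qquad \omega_k=\omega(x_k),\qquad \tilde\omega_k=\|\tilde g_k\|+\gamma_k.$$

The attainable accuracy is measured by

$$E(\psi)=\inf_{r>0}\Big\{\frac{\psi(0)}r+\psi(r)\Big\}. \tag{3.1}$$

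Note that $E(\psi)\ge\psi(0)$, and that $E(\psi)=0$ exactly when $\psi(0)=0$.

We also consider the optional condition

$$\langle\lambda_k^+-\lambda_k,\ell_k\rangle\le\kappa_4\Delta_k, \tag{3.2}$$

with a fixed $\kappa_4>0$. It can be enforced without a linear solve by shortening the increment $\lambda_k^+-\lambda_k$, which preserves boundedness. It is a one-sided form of the condition $\|\lambda_k^+-\lambda_k\|=O(\Delta_k)$ in the second-order theory of Dennis and Vicente [6].

**THEOREM 3.1.** *Let (A1)–(A4) hold. There is a constant $C$, depending only on the constants in these assumptions and in Algorithm 2.1, and not on $\psi$, with the following properties.*

(i) *The iterates of Algorithm 2.1 satisfy*

$$\liminf_{k\to\infty}\,(\tilde\omega_k+\omega_k)\le C\,E(\psi). \tag{3.3}$$

(ii) *If $\psi(r)=O(\sqrt r)$ as $r\to0$, then $\lim_{k\to\infty}\omega_k=0$.*

(iii) *If (3.2) holds for all $k$, then $\limsup_{k\to\infty}\omega_k\le C\,E(\psi)$.*

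With the reading in Remark 2.2, part (i) for $\psi(r)=r$ contains [8, Theorem 3.5]. Part (ii) shows that under the hypotheses of that theorem every limit point is stationary. No bound on $\rho_k$ is assumed. The proof is in Appendix A.

## 4. Stopping conditions for linear solvers.

### 4.1. Tolerances for Algorithm 2.1.

The subalgorithms of [8] supply $n_k$ and $\tilde t_k$. Their dogleg method gives (2.3) once its linear residual is at most the linearized infeasibility at the Cauchy point [8, Lemma 4.2]. Their conjugate gradient method gives (2.4) regardless of the accuracy of its projections [8, Theorem 4.11].

The vectors $\tilde g_k$ and $t_k$ are the first components of approximate solutions of

$$\begin{pmatrix}I&J_k^*\\ J_k&0\end{pmatrix}\begin{pmatrix}z\\ y\end{pmatrix}=\begin{pmatrix}w\\0\end{pmatrix}, \tag{4.1}$$

with $w=g_k$ and $w=\tilde t_k$, respectively. Let $R_k^g$ and $R_k^t$ be the residual norms. For a relative tolerance $\theta_k\in(0,1]$ we stop when

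$$R_k^g\le\theta_k\min\{\|\tilde g_k\|,\|g_k\|\},\qquad R_k^t\le\theta_k\|\tilde t_k\|. \tag{4.2}$$

**COROLLARY 4.1.** *Let (A1), (A3), (A4) hold, let $\nabla f$ and $c_x$ be Lipschitz continuous on $\Omega$, and use (4.2) in Algorithm 2.1.*

(i) *If $\theta_k\le\sqrt{\Delta_k}$, then $\omega_k\to0$.*

(ii) *If $\theta_k=\xi$ for all $k$, then $\liminf\omega_k\le C\sqrt\xi$, where $C$ depends only on the constants in the assumptions and the algorithm, and not on $\xi$. Under (3.2) the same bound holds for $\limsup\omega_k$.*

*Proof.* The operator in (4.1) has a uniformly bounded inverse, $g_k$ is bounded, and $\|\tilde t_k\|\le2\Delta_k$. Hence (4.2) implies (2.5) whenever $\theta_k\le\psi(\Delta_k)$. Apply Theorem 3.1 with $\psi(r)=\sqrt r$, and with $\psi(r)=\xi+r$, for which $E(\psi)=\xi+2\sqrt\xi$. ∎

### 4.2. Convergence with fixed tolerances.

Two changes remove the error level in Corollary 4.1(ii). The first makes the multipliers accurate relative to the residual. The second keeps a share of the tangential decrease in $pred_k$, as the penalty rules in [1, 7] do for nonsmooth merit functions. Let $\lambda(x)=-(c_x(x)c_x(x)^*)^{-1}c_x(x)\nabla f(x)$ be the least-squares multiplier.

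**ALGORITHM 4.2. Trust-region SQP with a fixed tolerance $\xi$.**

Run Algorithm 2.1 with $\tau_k/2$ in place of $\tau_k$ in (2.7). Replace (2.5) by

$$\delta_k^g\le\xi\|\tilde g_k\|,\qquad \delta_k^t\le\xi\|\tilde t_k\|. \tag{4.3}$$

For $(x,\lambda)=(x_0,\lambda_0)$ and all $(x,\lambda)=(x_k+s_k,\lambda_k^+)$ require

$$\|\lambda-\lambda(x)\|\le\xi\big(\|\nabla_x\mathcal L(x,\lambda)\|+\|c(x)\|\big). \tag{4.4}$$

The multiplier $\lambda(x)$ is the second component of the solution of (4.1) at $x$ with $w=-\nabla f(x)$. Thus (4.3) and (4.4) follow from the corresponding residual tests with a fixed tolerance proportional to $\xi$.

**THEOREM 4.3.** *Let (A1)–(A3) hold with $\psi(0)=0$, and let $\{H_k\}$ be bounded. There is $\xi_*>0$, depending only on the constants in these assumptions and in the algorithm, such that for $0<\xi\le\xi_*$ the iterates of Algorithm 4.2 satisfy*

$$\liminf_{k\to\infty}\big(\|\nabla_x\mathcal L(x_k,\lambda_k)\|+\|c(x_k)\|\big)=0.$$

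*If $\psi(r)=O(\sqrt r)$ as $r\to0$, the limit inferior is a limit.*

The proof is in Appendix B. The threshold $\xi_*$ is not known in advance, whereas Corollary 4.1(i) requires no knowledge of problem constants.

## 5. Sharpness of the convergence conditions.

The examples below are runs permitted by Algorithm 2.1. We do not claim that a particular Krylov solver produces them.

Let $x=(u,y)\in\mathbb R^2$, $f(x)=F(u)$, $c(x)=y$, and $H_k=0$. At an iterate with $y>0$ we use the exact projected gradient $\tilde g=(F'(u),0)$ and the steps

$$n=(0,-\nu),\quad \nu=\min\{y/2,\zeta\Delta\},\qquad \tilde t=(T,0),\quad |T|\le(1-\zeta)\Delta,\qquad t=(T,\sigma),\quad\sigma\ge0.$$

Direct calculation gives

$$\tfrac32\nu y\le v\le2\nu y,\qquad \tau=-F'(u)T,\qquad b=\lambda^+(y-\nu)-\lambda y, \tag{5.1}$$

$$pred-ared=F(u+T)-F(u)-F'(u)T+\lambda^+\sigma+\rho\sigma\big(2(y-\nu)+\sigma\big). \tag{5.2}$$

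Condition (2.3) holds with $\kappa_1=1/2$ and $\kappa_2=\min\{1/2,\zeta\}$. Condition (2.4) holds with $\kappa_3=1-\zeta$ if $F'(u)=0$ or if $T$ is the descent step of length $(1-\zeta)\Delta$. Condition (2.5) holds with $\xi_2=1$ if $\sigma\le\Delta\psi(\Delta)$.

In both proofs the trial points lie in a bounded set, the multipliers lie in $[1,4]$, and (A1)–(A4) hold with constants independent of $\psi$. For (A2), note that the odd extension of $\psi-\psi(0)$ has modulus of continuity at most $2\psi$.

**THEOREM 5.1.** *Let $\kappa=(1-\zeta)/(8\rho_{-1})$. For every gauge with $\psi(0)>0$ there is a run of Algorithm 2.1 that satisfies (A1)–(A4) and (3.2), with constants independent of $\psi$, and has $\omega_k\ge\kappa E(\psi)$ for all $k$. For $\psi(r)=\xi+r$ the problem is a convex quadratic program.*

*Proof.* Write $\xi=\psi(0)$ and $E=E(\psi)\le4$. Take

$$F(u)=-\kappa Eu+\int_0^{|u|}(\psi(r)-\xi)\,dr,\qquad x_0=(0,y),\quad y=\kappa\xi,\qquad\lambda_0=1.$$

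In every iteration choose $T=(1-\zeta)\Delta$, $\sigma=\xi T$, and $\lambda^+=(y+\min\{\tau,y\})/(y-\nu)\in[1,4]$. Then $b=\min\{\tau,y\}\le\tau$, so $\rho$ remains $\rho_{-1}$. Also $(\lambda^+-1)(y-\nu)=b+\nu\le2\Delta$, which is (3.2).

By (3.1), $\tau-y=\kappa(ET-\xi)\le\kappa T\psi(T)$. Moreover $\rho v\le2\rho y\Delta=\xi T/4$. Hence $pred\le\frac38T\psi(T)$. On the other hand, (5.2) and concavity give

$$pred-ared\ge\int_0^T\psi(r)\,dr\ge\tfrac12T\psi(T).$$

Every step is therefore rejected, and $\omega_k\ge|F'(0)|=\kappa E$. ∎

**THEOREM 5.2.** *Let $\limsup_{r\to0}\psi(r)/\sqrt r=\infty$ and $\Delta_0=\Delta_{\min}$. In each of the following cases there is a run of Algorithm 2.1 that satisfies (A1)–(A4) and has a nonstationary limit point:*

(a) *$\psi(0)=0$, $F(u)=\int_0^{|u|}\psi(r)\,dr$, and all projections are exact;*

(b) *$F(u)=u^2/2$, and the only inexact projection is that of $\tilde t_k$.*

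*Consequently, $\omega_k\to0$ holds for all problems and runs satisfying (A1)–(A4) with gauge $\psi$ if and only if $\psi(r)=O(\sqrt r)$ as $r\to0$.*

*Proof.* Put $D=(1-\zeta)\Delta_{\min}$ and $M=128DF'(D)/(3(1-\eta_1))$. After each accepted step set the radius to $\Delta_{\min}$. We describe a cycle that starts and ends with $u=0$, $y>0$, and $\lambda=1$; the first cycle starts with $y=1$. Unless stated otherwise, $\sigma=0$.

i. Take steps with $T=0$ and $\lambda^+=1$. They are accepted by (5.2), leave $\rho$ unchanged, and eventually halve $y$ each time. Continue until

$$y\le2\zeta\Delta_{\min}\qquad\text{and}\qquad4\rho y<(1-\zeta)^2\psi(y^2/M). \tag{5.3}$$

This occurs after finitely many steps. Indeed, for each small $r$ some $y$ in the sequence satisfies $r\le y^2/M<4r$. For this $y$ we have $\psi(y^2/M)/y\ge\psi(r)/(2\sqrt{Mr})$, which is unbounded as $r\to0$. For the rest of the cycle, $y$ denotes the value in (5.3).

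ii. While $\Delta>y^2/M$, take $T=(1-\zeta)\Delta$ and $\lambda^+=y/(y-\nu)$. In case (b) take $\sigma=T\psi(T)$. Then $b=\tau=0$, so $\rho$ is unchanged and $pred\le2\rho y\Delta$. By (5.2), (2.2), and (5.3),

$$pred-ared\ge\tfrac12T\psi(T)\ge\tfrac12(1-\zeta)^2\Delta\psi(\Delta)>pred.$$

These steps are rejected, and after finitely many of them $\Delta\le y^2/M$.

iii. Take $T=0$ and $\lambda^+=4$. Now $b\ge y$ and $v\le2y^3/M$, so (2.7) yields $\rho\ge M/y^2$. The step is accepted.

iv. Take two steps with $\lambda^+=1$, first with $T=D$ and then with $T=-D$. Both start at an infeasibility between $y/4$ and $y$. Hence $v\ge3y^2/64$ and $pred\ge\rho v/2\ge3M/128$. By (5.2) and convexity, $pred-ared\le DF'(D)\le(1-\eta_1)pred$. Both steps are accepted.

Repeating the cycle produces the limit point $(D,0)$, at which $\omega=F'(D)>0$. The last assertion follows with Theorem 3.1(ii). ∎

In case (b), $\limsup\omega_k\ge D$ for every fixed tolerance $\psi(0)>0$, however small. Thus (3.2) cannot be omitted from Theorem 3.1(iii).

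## 6. Conclusion.

Under (A1)–(A4), the worst-case limit inferior of the residuals of Algorithm 2.1 is of order $E(\psi)$, and square-root order is the exact threshold for the whole sequence to tend to zero. In the examples beyond that threshold, a multiplier change at a very small radius inflates the penalty parameter, after which a tiny gain in feasibility pays for a large increase in the objective. Condition (3.2) prevents this. Algorithm 4.2 shows that the solver tolerances need not be coupled to the radius at all, once they lie below a problem-dependent threshold.

## Appendix A. Proof of the global convergence theorem.

We write $p\lesssim q$ if $p\le Cq$ with a constant as in Theorem 3.1. Such constants do not depend on $k$, on $\psi$, or on the number $\varepsilon$ below. Let $\mathcal S$ be the set of accepted iterations, let $\mathcal I=\{k:\rho_k>\rho_{k-1}\}$, and put

$$d_k=\tilde\omega_k\min\{\tilde\omega_k,\Delta_k\},\qquad e_k=c(x_k+s_k)-\ell_k.$$

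A *block* starts at $k=0$ or just after an accepted iteration, and ends with the next accepted iteration, if there is one. Within a block $x_k$ is constant, and the first radius is at least $\min\{\Delta_0,\Delta_{\min}\}$.

By (2.2), $\Delta_k\lesssim\psi(\Delta_k)\lesssim1$. Assumptions (A1)–(A3) and the identities $W=I-c_x^*(c_xc_x^*)^{-1}c_x$ and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ give

$$|\omega(x)-\omega(x')|+\|\lambda(x)-\lambda(x')\|\lesssim\psi(\|x-x'\|),\qquad x,x'\in\Omega. \tag{A.1}$$

The first lemma uses (2.5) only through $\delta_k^g\lesssim\|\tilde g_k\|$ and $\delta_k^t\lesssim\Delta_k$.

**LEMMA A.1.** *In every iteration $pred_k\ge\rho_kv_k/2$, and*

$$\|n_k\|\lesssim m_k,\qquad\|\tilde t_k\|+\|s_k\|\lesssim\Delta_k,\qquad|b_k|\lesssim\gamma_k,\qquad\omega_k\lesssim\tilde\omega_k\lesssim\omega_k+\delta_k^g, \tag{A.2}$$

$$d_k\lesssim\tau_k+\gamma_km_k\lesssim pred_k+\gamma_k, \tag{A.3}$$

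$$\|\ell_k\|\le\gamma_k-\tfrac12\kappa_2m_k,\qquad\|e_k\|\lesssim\Delta_k\psi(\Delta_k)+\delta_k^t, \tag{A.4}$$

$$\begin{aligned}|ared_k-pred_k|\lesssim{}&\Delta_k\psi(\Delta_k)+\Delta_k\delta_k^g+\big(\|\nabla_x\mathcal L(x_k,\lambda_k)\|+\|\lambda_k^+-\lambda_k\|\big)\delta_k^t\\&+\rho_k\|e_k\|(\gamma_k+\|e_k\|).\end{aligned} \tag{A.5}$$

*If iteration $k$ is rejected, then*

$$\Delta_{k+1}\gtrsim\min\{\tilde\omega_k,\Delta_k\}. \tag{A.6}$$

*If $k\in\mathcal I$, then $\gamma_k>0$, $\rho_k>\rho_{k-1}+\bar\rho$, and*

$$\rho_k\gamma_km_k+d_k\lesssim b_k,\qquad\text{so that}\qquad\rho_km_k\lesssim1,\quad d_k\lesssim\gamma_k. \tag{A.7}$$

*Proof.* We omit the index $k$ and write $\nabla\mathcal L=\nabla_x\mathcal L(x,\lambda)$.

i. Rule (2.7) ensures $\rho v\ge2(b-\tau)$, which is $pred\ge\rho v/2$. The bounds (A.2) follow from (2.3), (2.4), $\|\ell\|\le\gamma\lesssim1$, and $Wg=W\nabla f+WHn$. The first inequality in (A.3) follows from (2.4) and $\tilde\omega\le2\max\{\|\tilde g\|,\gamma\}$. The second follows from $\tau\le pred+|b|$.

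ii. We have $\kappa_2\gamma m\le v\le2\gamma(\gamma-\|\ell\|)$, which proves the first part of (A.4); the case $\gamma=0$ is trivial. The second part follows from (A2), (2.2), and

$$e=[c(x+s)-c(x)-Js]+J(t-W\tilde t).$$

iii. The definitions (2.6) give

$$\begin{aligned}ared-pred={}&\big[\mathcal L(x,\lambda)-\mathcal L(x+s,\lambda)+\langle\nabla\mathcal L,s\rangle\big]-\big[\langle\nabla\mathcal L,t\rangle+\tau\big]+\tfrac12\langle Hn,n\rangle\\&-\langle\lambda^+-\lambda,e\rangle-\rho\big(2\langle\ell,e\rangle+\|e\|^2\big).\end{aligned}$$

The first bracket is $O(\Delta\psi(\Delta))$ by (A2). The second bracket equals

$$\langle\nabla\mathcal L,t-W\tilde t\rangle+\langle Wg-\tilde g,\tilde t\rangle-\langle WHn,\tilde t\rangle-\tfrac12\langle H\tilde t,\tilde t\rangle.$$

All terms containing $H$ are $O(\Delta^2)$. This proves (A.5).

iv. By (A.4), $m\lesssim\gamma-\|\ell\|\le\|Jn\|\lesssim\|n\|$. Either $\|\tilde t\|\ge\|\tilde g\|$, or $\tau\lesssim\|\tilde g\|\|\tilde t\|$. In both cases (2.4) gives $\|\tilde t\|\gtrsim\min\{\|\tilde g\|,\Delta\}$. Now (2.8) implies (A.6).

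v. For $k\in\mathcal I$ we have $b>0$, hence $\gamma>0$. Moreover $\frac12(\rho_k-\bar\rho)v+\tau=b$ and $\rho_k-\bar\rho>\rho_{k-1}\ge1$. Thus $\rho_k\le(1+\bar\rho)(\rho_k-\bar\rho)$, and (A.7) follows from (2.3), (A.2), and (A.3). ∎

A rejected step has $(1-\eta_1)pred_k<pred_k-ared_k$. With (2.5), (A.4), and (A.5) we obtain

$$pred_k\lesssim\Delta_k\psi(\Delta_k)\Big(1+\rho_k\big(\gamma_k+\Delta_k\psi(\Delta_k)\big)\Big)\qquad\text{for }k\notin\mathcal S. \tag{A.8}$$

**LEMMA A.2.** *For every $k$, either*

$$\text{(a)}\ \ \gamma_k\lesssim m_k,\qquad\text{or}\qquad\text{(b)}\ \ m_k=\Delta_k\ \text{ and }\ \min\{1,\rho_{k-1}\gamma_k\}\lesssim\psi(\Delta_k).$$

*Proof.* If $k$ starts a block, (a) holds because $\gamma_k\lesssim1$. Otherwise $k-1$ was rejected and $\gamma_{k-1}=\gamma_k$. If $\Delta_{k-1}\ge\gamma_k$, then (A.6) gives (a).

If $\Delta_{k-1}<\gamma_k$, then $m_k=\Delta_k$, and $\Delta_{k-1}\lesssim\Delta_k$ by (A.6). Combining $pred_{k-1}\gtrsim\rho_{k-1}\gamma_k\Delta_{k-1}$ with (A.8) yields

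$$\rho_{k-1}\gamma_k\lesssim\psi(\Delta_{k-1})(1+\rho_{k-1}\gamma_k), \tag{A.9}$$

and (b) follows from (2.2). ∎

The next lemma uses the fact that a block can reach a small radius only after a rejection at every intermediate scale.

**LEMMA A.3.** *There is a constant $a\in(0,1]$ with the following property. Let $\varepsilon\in(0,1]$, and let $\tilde\omega_j\ge\varepsilon$ for all $j\le k$ in the block of $k$. If $\Delta_k\le r<a\varepsilon$, then*

$$\varepsilon\lesssim\frac{\gamma_k}r+\psi(r)+\rho_{k-1}\psi(r)\big(\gamma_k+r\psi(r)\big).$$

*Proof.* Choose $a\le\min\{1,\Delta_0,\Delta_{\min}\}$ so that (A.6) holds with constant $a$. The first radius in the block exceeds $r$. Let $j<k$ be the last index in the block with $\Delta_j>r$. It is rejected, and $r\ge\Delta_{j+1}\ge a\min\{\varepsilon,\Delta_j\}$. Hence $r<\Delta_j\le r/a<\varepsilon$.

By (A.3), $\varepsilon\Delta_j\lesssim pred_j+\gamma_k$. Insert (A.8), divide by $\Delta_j$, and use (2.2) and $\rho_j\le\rho_{k-1}$. ∎

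**LEMMA A.4.** *We have $\sum_{k\in\mathcal S}pred_k<\infty$ if $\mathcal I$ is finite, or if (3.2) holds, or if $\psi(r)=O(\sqrt r)$.*

*Proof.* The values $\Phi_k=\phi(x_k,\lambda_k;\rho_{k-1})$ are bounded below, and

$$\Phi_{k+1}\le\Phi_k+(\rho_k-\rho_{k-1})\gamma_k^2-\eta_1pred_k\mathbf 1_{\{k\in\mathcal S\}}.$$

It suffices to show that $\sum_{k\in\mathcal I}(\rho_k-\rho_{k-1})\gamma_k^2<\infty$. We may assume that $\mathcal I$ is infinite, so that $\rho_k\to\infty$. The indices with $\rho_k\gamma_k\lesssim1$ contribute a finite amount, because

$$\sum_k\frac{\rho_k-\rho_{k-1}}{\rho_k^2}\le\sum_k\Big(\frac1{\rho_{k-1}}-\frac1{\rho_k}\Big)\le1.$$

Under (3.2), the bounds (A.2) give $b_k\lesssim m_k$. Then (A.7) shows $\rho_k\gamma_k\lesssim1$ for every $k\in\mathcal I$.

Suppose instead that $\psi(r)\le K\sqrt r$ on $[0,\Delta_{\max}]$, and let $k\in\mathcal I$. In case (a) of Lemma A.2 we have $\rho_k\gamma_k\lesssim\rho_km_k\lesssim1$. In case (b) we have $\Delta_k\lesssim1/\rho_k$, and so $\min\{1,\rho_{k-1}\gamma_k\}\lesssim K\rho_k^{-1/2}$. For large $k$ this implies

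$$\rho_k\gamma_k^2\lesssim K^2/\rho_{k-1}^2.$$

The right-hand side is summable over $\mathcal I$, since each increase of the penalty parameter exceeds $\bar\rho$. ∎

*Proof of Theorem 3.1.* Write $\psi_0=\psi(0)$ and $E=E(\psi)$. By (A.2) and (2.5), $\omega_k\lesssim\tilde\omega_k\lesssim\omega_k+\psi(\Delta_k)\lesssim1$. If $\varepsilon\le1$ and $\tilde\omega_k\gtrsim\varepsilon$, then

$$\varepsilon\min\{\varepsilon,\Delta_k\}\lesssim pred_k+m_k. \tag{A.10}$$

This follows from (A.3) when $m_k=\gamma_k$, and it is trivial when $m_k=\Delta_k$. For $k\in\mathcal I$, (A.7) allows us to omit $pred_k$ from (A.10).

*i. Preparation for (3.3).* It suffices to prove that $\varepsilon_*:=\liminf\tilde\omega_k\lesssim E$. Since $\psi_0\le E$, we may assume $\varepsilon_*>A_0\psi_0$ for a large constant $A_0$. Then $\psi_0\lesssim1/A_0$. We take $A_0$ so large that, for all sufficiently small $\Delta_k$, case (b) of Lemma A.2 implies

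$$\rho_{k-1}\gamma_k\lesssim\psi(\Delta_k). \tag{A.11}$$

There are $\varepsilon\in(0,1]$ with $\varepsilon_*\lesssim\varepsilon$ and an index $k_0$ starting a block such that $\tilde\omega_k\ge\varepsilon$ for $k\ge k_0$. This is clear if $\mathcal S$ is infinite. Otherwise let $k_0$ start the last block. Then $\Delta_k\to0$, so $\varepsilon_*\lesssim\omega_{k_0}+\psi_0$. For large $A_0$ we get $\varepsilon_*\lesssim\omega_{k_0}\lesssim\tilde\omega_k$ for all $k\ge k_0$. It remains to show that $\varepsilon\lesssim E$.

*ii. Infinitely many penalty increases.* Here $\rho_k\to\infty$. Along $\mathcal I$, (A.7) gives $m_k\to0$, and (A.10) then gives $\Delta_k\to0$. For large $k\in\mathcal I$ we thus have $\varepsilon\Delta_k\lesssim\gamma_k$. We also have $\rho_{k-1}\gamma_k\lesssim1$, by (A.7) in case (a) of Lemma A.2 and by (A.11) in case (b). In particular $\gamma_k\to0$ along $\mathcal I$.

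For a sufficiently large constant $A$ we may therefore apply Lemma A.3 with $r=A\gamma_k/\varepsilon$. Letting $k\to\infty$ in $\mathcal I$ gives

$$\varepsilon\le C\big(\varepsilon/A+\psi_0+A\psi_0^2/\varepsilon\big),$$

with $C$ independent of $A$. Fixing $A\ge2C$ yields $\varepsilon\lesssim\psi_0\le E$.

*iii. Finitely many penalty increases.* Let $\rho\ge1$ be the final penalty parameter. There is a subsequence on which $\Delta_k\to0$. If $\mathcal S$ is finite, this follows from (2.8). Otherwise Lemma A.4 gives $m_k^2\le\gamma_km_k\lesssim pred_k\to0$ along $\mathcal S$, and (A.10) applies. On this subsequence, Lemma A.2 and (A.11) give $\limsup\rho\gamma_k\lesssim\psi_0$.

Fix $0<r<a\varepsilon$. Apply Lemma A.3 with $r/\rho$ in place of $r$, use $\psi(r/\rho)\le\psi(r)$, and pass to the limit along the subsequence:

$$\varepsilon\lesssim\frac{\psi_0}r+\psi(r)+\psi(r)\big(\psi_0+r\psi(r)\big)\lesssim\frac{\psi_0}r+\psi(r).$$

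For $r\ge a\varepsilon$ the same bound follows from (2.2). Taking the infimum over $r$ proves (3.3).

*iv. The limit superior.* By Lemma A.4, parts (ii) and (iii) follow if we show that $\sum_{\mathcal S}pred_k<\infty$ implies $\limsup\omega_k\lesssim E$. If $\mathcal S$ is finite, $\omega_k$ is eventually constant and (3.3) applies.

Let $\mathcal S$ be infinite. As in part iii, $m_k\to0$ along $\mathcal S$. In both cases of Lemma A.2 we have $\gamma_k\lesssim\psi(m_k)$. Since $\gamma_k$ is constant on blocks,

$$\limsup_{k\to\infty}\gamma_k\lesssim\psi_0. \tag{A.12}$$

We now adapt the path-length argument of unconstrained trust-region theory; see [4, section 6.4]. Let $A_1\ge1$ be a large constant, and let $A_1E<\varepsilon\le1$. If no such $\varepsilon$ exists, the claim follows from $\omega_k\lesssim1$. By (3.3), $\omega_k<\varepsilon$ for infinitely many $k$.

Along $\mathcal S_\varepsilon=\{k\in\mathcal S:\omega_k\ge\varepsilon\}$, (A.10) gives $\Delta_k\to0$ and eventually $\varepsilon\Delta_k\lesssim pred_k+m_k$. For accepted steps, (A.4) gives

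$$\tfrac12\kappa_2m_k\le\gamma_k-\gamma_{k+1}+C\Delta_k\psi(\Delta_k).$$

Because $\psi(\Delta_k)\to\psi_0<\varepsilon/A_1$, the last term can be absorbed when $A_1$ is large. Hence there are constants $C_1,C_2>0$ with

$$\varepsilon\Delta_k\le C_1pred_k+C_2(\gamma_k-\gamma_{k+1})\qquad\text{for all large }k\in\mathcal S_\varepsilon.$$

Take a large $k$ with $\omega_k\ge\varepsilon$, and let $l>k$ be the first index with $\omega_l<\varepsilon$. Rejected steps do not change $\gamma_j$, so summation over the accepted iterations $j$ with $k\le j<l$ telescopes:

$$\|x_l-x_k\|\lesssim\frac1\varepsilon\Big(\gamma_k+\sum_{j\in\mathcal S,\,j\ge k}pred_j\Big).$$

With (A.1), (A.12), and (2.2) we obtain $\limsup\omega_k\lesssim\varepsilon+\psi(\psi_0/\varepsilon)$. Since $\varepsilon>E$, some $r$ satisfies $\psi_0/r+\psi(r)<\varepsilon$. Then $\psi_0/\varepsilon<r$, so $\psi(\psi_0/\varepsilon)<\varepsilon$. Letting $\varepsilon\downarrow A_1E$ completes the proof. ∎

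## Appendix B. Proof of convergence with fixed tolerances.

*Proof of Theorem 4.3.* The constants below are independent of $\xi$. We start with $\xi_*=1/2$ and reduce it finitely many times, depending only on these constants.

*i. Basic estimates.* We have $\nabla_x\mathcal L(x,\lambda)=W(x)\nabla f(x)+c_x(x)^*(\lambda-\lambda(x))$. For small $\xi$, condition (4.4) therefore implies $\|\lambda-\lambda(x)\|\lesssim\omega(x)$. Thus (A4) holds, and (A.1) gives

$$\|\nabla_x\mathcal L(x_k,\lambda_k)\|\lesssim\omega_k,\qquad\|\lambda_k^+-\lambda_k\|\lesssim\omega_k+\psi(\Delta_k),\qquad|b_k|\lesssim(\omega_k+\psi(\Delta_k))\gamma_k. \tag{B.1}$$

It is thus enough to prove the assertions for $\omega_k$. By (4.3), $\|\tilde g_k\|\le2\|W_kg_k\|$, so $\tilde\omega_k\lesssim\omega_k$. In particular all $\omega_k$ are positive.

Lemma A.1 remains valid; the identity in part v of its proof becomes $(\rho_k-\bar\rho)v_k+\tau_k=2b_k$. The new penalty rule gives in addition

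$$pred_k\ge\tfrac12(\tau_k+\rho_kv_k)\gtrsim d_k+\rho_k\gamma_km_k. \tag{B.2}$$

Consider a rejected step with $\Delta_k\le\omega_k$, so that $d_k\gtrsim\omega_k\Delta_k$. Insert (4.3) and (B.1) into (A.4) and (A.5). The terms of order $\xi\omega_k\Delta_k$ are absorbed by (B.2) for small $\xi$, and we obtain

$$\omega_k\Delta_k+\rho_k\gamma_km_k\lesssim\Delta_k\psi(\Delta_k)+\rho_k\big(\xi+\psi(\Delta_k)\big)\Delta_k(\gamma_k+\Delta_k). \tag{B.3}$$

If a rejected step has $\Delta_k<\gamma_k$, then (B.3) applies and the term $\xi\rho_k\gamma_k\Delta_k$ can be absorbed too. This gives

$$\omega_k+\rho_k\gamma_k\lesssim\psi(\Delta_k)(1+\rho_k\gamma_k). \tag{B.4}$$

Inequality (B.4) implies (A.9). Hence Lemmas A.2 and A.4 remain valid.

*ii. The limit inferior.* Suppose that $\omega_k\ge\varepsilon$ for all $k$, with $\varepsilon\in(0,1]$. We claim that there is $\delta>0$ such that

$$\Delta_k\le\delta\quad\Longrightarrow\quad\omega_k\lesssim\xi\rho_{k-1}\Delta_k. \tag{B.5}$$

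If $\delta$ is small and $\Delta_k\le\delta$, then iteration $k-1$ was rejected, and (A.6) gives $\Delta_{k-1}\lesssim\Delta_k$. Since $\psi(0)=0$, we can also arrange $\Delta_{k-1}\le\varepsilon$ and $\psi(\Delta_{k-1})\le\xi\varepsilon$.

If $\Delta_{k-1}<\gamma_k$, then (B.4) gives $\varepsilon\lesssim\xi\varepsilon$, which is false for small $\xi$. Hence $\gamma_k\le\Delta_{k-1}$, and (B.3) gives $\omega_k\lesssim\xi\omega_k+\xi\rho_{k-1}\Delta_{k-1}$. This proves (B.5).

Suppose that $\mathcal I$ is infinite. By (A.7), $\varepsilon\min\{\varepsilon,\Delta_k\}\lesssim m_k\to0$ along $\mathcal I$, so $\Delta_k\to0$ there. For large $k\in\mathcal I$, (A.7) and (B.1) yield

$$\rho_k\gamma_km_k+\omega_k\Delta_k\lesssim\omega_k\gamma_k.$$

Thus $\Delta_k\lesssim\gamma_k$, so $\Delta_k\lesssim m_k$ and $\rho_k\Delta_k\lesssim\omega_k$. Together with (B.5) this gives $1\lesssim\xi$, which is false for small $\xi$.

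Therefore $\rho_k$ is bounded, and (B.5) bounds $\Delta_k$ away from zero. Then $\mathcal S$ is infinite, and (B.2) bounds $pred_k$ away from zero. This contradicts Lemma A.4. As all $\omega_k$ are positive, $\liminf\omega_k=0$.

*iii. The limit.* Let $\psi(r)=O(\sqrt r)$ and $\varepsilon\in(0,1]$. By (B.2), $\varepsilon\min\{\varepsilon,\Delta_k\}\lesssim pred_k$ on $\mathcal S_\varepsilon=\{k\in\mathcal S:\omega_k\ge\varepsilon\}$. Lemma A.4 then gives $\sum_{k\in\mathcal S_\varepsilon}\Delta_k<\infty$.

If $\omega_k\ge\varepsilon$ and $l>k$ is the first index with $\omega_l<\varepsilon$, then $\|x_l-x_k\|$ is bounded by a constant times a tail of this series. By (A.1), $\limsup\omega_k\le\varepsilon$. Since $\varepsilon$ is arbitrary, $\omega_k\to0$. ∎
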